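\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Private Release of Arbitrary Statistics over a Finite Domain\\ via an Agreement Filter}
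\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many records are needed to run arbitrary statistical analyses with differential privacy, when records come from a finite domain $\X$ and each analysis needs $m$ records without privacy. Subsample-and-aggregate uses about $m\sqrt{k}$ records to release $k$ values, and the best known bound that is logarithmic in $k$ grows as $m^{3/2}$. We show that nearly linear growth in $m$ suffices. For $k$ adaptively-chosen functions $f_t\colon\X^m\to[0,1]$, our $(\eps,\delta)$-differentially private algorithm estimates the average of each $f_t$ over the $m$-record subsamples of the dataset to within $\tau$, using $\widetilde O(m\sqrt{\log|\X|}\,\log k/(\eps\tau^2))$ records. Up to logarithmic factors this is $m$ times the known bound for linear queries, and the factor $m$ is necessary. For i.i.d.\ data, it follows that every estimator with bounded, finite-precision coordinates can be made private with a sample overhead only logarithmic in the number of coordinates, while its mean squared error at most triples, up to a small additive term. A variant handles any norm when a bound on the non-private error is given, and loses a logarithmic factor in accuracy. Our main tool is an \emph{agreement filter}, which controls per-instance privacy losses, a task that the individual filter of Feldman and Zrnic cannot perform. The algorithms are not computationally efficient.
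\end{abstract}

\section{Introduction}

Most statistical procedures are designed without privacy in mind. Such a procedure comes with a sample size $m$ at which it is accurate, and with no useful bound on the effect of one record on its output. A basic question in differential privacy \cite{DMNS06} is how many more records are needed to run it privately. The question is hardest when the dataset is used for many analyses, or for one analysis with many outputs.

The general-purpose answer is subsample-and-aggregate \cite{NRS07}: split the data into blocks of size $m$, run the procedure on each block, and combine the results privately. Its privacy accounting assumes that a record can change every output of its block. Releasing $k$ numbers therefore takes about $\sqrt k$ blocks. This assumption is pessimistic, because a typical record has little effect on a typical analysis.

Feldman and Zrnic \cite{FZ21} showed how to benefit from this gap. Their individual filter keeps a R\'enyi privacy budget for each record and removes the record when its budget is spent. The amount charged to a record, however, must be valid for \emph{every} dataset that contains it. This is harmless for linear queries. For a median, a regression coefficient or a trained model, almost any record is decisive in some dataset, and the charge is close to the worst case. What is small for these analyses is the \emph{per-instance} loss \cite{Wang19}, measured on the dataset at hand. As explained in \cite[Section 4.1]{FZ21}, the individual filter cannot use per-instance losses, since the decision to remove one record would then reveal information about the others.

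In this work we construct a filter that controls per-instance losses. It acts on the collection of all possible subsamples, and its state is public. With it we show that, over a finite domain $\X$, privacy multiplies the sample size of arbitrary estimators by roughly $\sqrt{\log|\X|}$. The remaining dependence on $m$, on the number of analyses and on their dimension is polylogarithmic.

We state our results and discuss earlier work below. Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:filter} introduces the agreement filter, and Section~\ref{sec:ladder} combines several such filters to reduce sensitivity. Section~\ref{sec:apps} derives the main theorems, and Section~\ref{sec:lower} gives lower bounds.

\subsection{Overview of main results}

For a dataset $S\in\X^n$, we write $T\sim S$ for an ordered sample of $m$ of its records, drawn uniformly without replacement. For a function $f\colon\X^m\to[0,1]$ we let $f(S)=\E_{T\sim S}[f(T)]$. This is a U-statistic of order $m$, and for $m=1$ it is a linear query. Throughout, $\X$ is finite with $|\X|\geq2$, and $C$ denotes a sufficiently large absolute constant.

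\begin{theorem}\label{thm:main}
Let $\eps,\tau\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and put $L=\log(4m\log|\X|/\tau)$. Suppose that
\begin{equation}\label{eq:n}
n\;\geq\; C L^5\cdot m\cdot\frac{\sqrt{\log\frac{|\X|}{\beta\delta}\,\log\frac1\delta}\;\log\frac k\beta}{\eps\tau^2}.
\end{equation}
There is an $(\eps,\delta)$-differentially private algorithm that, given $S\in\X^n$, answers any $k$ adaptively-chosen queries $f_1,\dots,f_k\colon\X^m\to[0,1]$ so that, with probability at least $1-\beta$, its answers satisfy $|a_t-f_t(S)|\leq\tau$ for all $t$.
\end{theorem}

The functions $f_t$ are arbitrary, and one record may change each of them from $0$ to $1$. To our knowledge, the best earlier bound with logarithmic dependence on $k$ is of order $m^{3/2}\sqrt{\log|\X|}\,\log k$ for constant accuracy and privacy parameters, even when the queries are fixed in advance. It is due to Feldman and Steinke \cite{FS17}, who run private multiplicative weights \cite{HR10} with each block treated as one record. Theorem~\ref{thm:main} replaces their extra factor $\sqrt m$ by $L^5$. Little room remains: we show that queries of order $m$ need essentially $m$ times as many records as linear queries (Proposition~\ref{prop:linear}).

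By binary search, Theorem~\ref{thm:main} yields an approximate median of the subsampling distribution of any statistic with finite range (Corollary~\ref{cor:median}). The error of each answer is then on the scale of that statistic's own sampling error, which the algorithm does not need to know. This gives a general conversion of estimators into private ones.

\begin{corollary}\label{cor:risk}
Let $\Theta\subset[0,1]$ be finite with $|\Theta|\geq 2$, and let $\phi\colon\X^m\to\Theta^p$ be any estimator. Suppose that \eqref{eq:n} holds with $\tau=1/6$ and $k=p\lceil\log_2|\Theta|\rceil$. There is an $(\eps,\delta)$-differentially private algorithm $\A$ such that, for every distribution $\cP$ on $\X$, every $\theta\in[0,1]^p$ and every $q\in[1,\infty)$,
\[
\E_{S\sim\cP^n}\|\A(S)-\theta\|_q^q\;\leq\;3\E_{T\sim\cP^m}\|\phi(T)-\theta\|_q^q+\beta p .
\]
\end{corollary}

Thus, if records are $d$-bit strings, the overhead of privacy is $\sqrt d/\eps$ up to logarithmic factors, even when the number of parameters $p$ is far larger than $d$. Subsample-and-aggregate pays $\sqrt p/\eps$.

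Many error measures, such as the operator norm of a matrix, do not decompose over coordinates. Our second theorem covers all norms. It is stated for zero-concentrated differential privacy (zCDP).

\begin{theorem}\label{thm:norm}
Let $\phi\colon\X^m\to[0,1]^p$ be any estimator, and let $\|\cdot\|$ be any norm on $\R^p$, scaled so that $\|\cdot\|\leq\|\cdot\|_\infty$. Let $r,\beta\in(0,1/2]$ and $\kappa\in(0,1]$, and put $L=\log(p/(r\beta))$. If
\[
n\;\geq\;CL^2\cdot m\cdot\sqrt{\log|\X|/\kappa},
\]
then there is a $\kappa$-zCDP algorithm $\A$ with the following property. For every distribution $\cP$ and every $\theta\in[0,1]^p$ with $\Pr_{T\sim\cP^m}[\|\phi(T)-\theta\|\leq r]\geq3/4$, we have $\Pr_{S\sim\cP^n}[\|\A(S)-\theta\|\leq CLr]\geq1-\beta$.
\end{theorem}

The factor $m\sqrt{\log|\X|/\kappa}$ is necessary for some estimators (Proposition~\ref{prop:zcdp}).

The idea behind both theorems is as follows. Averaging a function over subsamples that contain a fraction $\lambda$ of the data shrinks the effect of a record by the factor $\lambda$. Subsample-and-aggregate uses this gain once, whereas we use it repeatedly. Suppose that, for a stream of statistics, we have privately published unbiased signals with noise of magnitude $Y$. The agreement filter uses these signals to alter the statistics, changing them only slightly on typical subsamples of the true dataset. On \emph{any} two subsamples that differ in one record, the altered streams are within Euclidean distance about $Y\sqrt{\log|\X|}$, however long the streams are. Averaging reduces this distance to $\lambda Y\sqrt{\log|\X|}$. If $\lambda$ is somewhat smaller than $1/\sqrt{\log|\X|}$, we can therefore afford to publish signals for the altered statistics with noise $Y/2$. Logarithmically many such steps lead from noise $\sqrt k$ to constant noise.

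The privacy analysis adds up losses separately for each pair of neighboring datasets. This form of accounting was pointed out in \cite[Remark 3.2]{FZ21}. The agreement filter keeps all of these sums small at once.

Our results have two main limitations. First, they concern sample complexity only: the algorithms solve fixed-point equations over all possible subsamples, and we make no claim about running time. Second, for adaptively-chosen queries, accuracy is measured against the dataset. We claim accuracy with respect to the population only for estimators that are fixed in advance.

\subsection{Related work}

Privacy filters were introduced by Rogers et al.~\cite{RRUV16}, and sharp filters were obtained in \cite{FZ21,WRRW23}. Kaplan, Mansour and Stemmer \cite{KMS21} and Cohen and Lyu \cite{CL23} charge individuals only when a threshold test fires. These tools have led to strong results for linear queries, including relative error guarantees \cite{PREM25} and adaptive algorithms that compete with the best factorization mechanism \cite{NT26}. Those results use the fact that the effect of a record on a linear query does not depend on the other records.

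For general estimators, the work closest to ours is \cite{FS17}. We use its query model and its reduction from medians to means. At its larger sample size, that work also guarantees population accuracy for adaptive queries, which we do not. Treating $f(S)$ as a generic query of sensitivity $m/n$ \cite{BNSSSU16} gives a bound quadratic in $m$. Smith \cite{Smith11} shows that privacy is asymptotically free for asymptotically normal estimators of low dimension. Other work privately evaluates a single black-box function, either real-valued \cite{CD20,LRSS25,SS25} or vector-valued \cite{AAS26}. These methods can use subsamples that contain most of the data, so their guarantees are incomparable to ours. Reductions from robustness to privacy \cite{HKMN23,AUZ23} require a robust estimator and in general pay for the dimension of the parameter. Afzali et al.~\cite{AAB26} give a black-box reduction for the specific task of distribution learning.

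The agreement filter borrows from online learning. Its weights follow the product update of Cesa-Bianchi, Mansour and Stoltz \cite{CMS07}. Its forecasts are chosen to neutralize a potential, as in defensive forecasting \cite{VTS05}. The principle that forecasters who pass each other's tests must agree is classical \cite{Dawid85,Vovk09}, and it underlies recent agreement protocols \cite{CGGR25}. What we add is to impose this principle on all pairs of neighboring subsamples, subject to accuracy constraints that can be safely revoked, and to iterate it to reduce sensitivity. The outer loop in the proof of Theorem~\ref{thm:main} is the median mechanism of Roth and Roughgarden \cite{RR10}.

\section{Preliminaries}\label{sec:prelim}

Two datasets in $\X^n$ are \emph{neighbors} if they differ in one record. For $\alpha>1$ and distributions $P,P'$ with the same finite support, the R\'enyi divergence is $D_\alpha(P'\|P)=\frac1{\alpha-1}\log\E_{o\sim P}[(P'(o)/P(o))^\alpha]$. Its limit as $\alpha\to1$ is the KL divergence.

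\begin{definition}[\cite{DMNS06,Mironov17,BS16}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\A(S')\in E]\leq e^\eps\Pr[\A(S)\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. It is $(\alpha,B)$-R\'enyi differentially private (RDP) if $D_\alpha(\A(S')\|\A(S))\leq B$ for all neighbors. It is $\kappa$-zCDP if it is $(\alpha,\alpha\kappa)$-RDP for all $\alpha>1$.
\end{definition}

An interactive algorithm is private if its transcript is private for every analyst. By conditioning on the analyst's coins, we may assume that the analyst is deterministic. Each of our algorithms then has finitely many possible transcripts. Our accuracy guarantees hold for every dataset and every analyst, including one who knows the dataset.

\begin{fact}[\cite{Mironov17,BS16}]\label{fact:standard}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item An $(\alpha,B)$-RDP algorithm is $\big(B+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP for every $\delta\in(0,1)$.
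\item If $|\log(P'(o)/P(o))|\leq\eps$ for all $o$, then $D_\alpha(P'\|P)\leq\alpha\eps^2/2$ for all $\alpha>1$.
\item If $\A$ is $\kappa$-zCDP and $S,S'$ differ in $s$ records, then $\mathrm{KL}(\A(S')\|\A(S))\leq\kappa s^2$.
\end{enumerate}
\end{fact}

We use the R\'enyi filter of \cite[Theorem 3.1]{FZ21} for one pair of datasets at a time. As in ex-post accounting \cite{GKKKMZ25}, we allow the charge for a step to depend on its outcome. The argument is the same, and we include it for completeness.

\begin{lemma}\label{lem:renyi}
Let $P$ and $P'$ be two laws for the transcript of an interaction with a bounded number of steps. Let $P_s$ and $P'_s$ be the conditional laws of step $s$ given the history, and assume they have the same finite support. Suppose that the charge $c_s$, a function of the history and of the outcome $o$ of step $s$, always satisfies
\begin{equation}\label{eq:charge}
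\E_{o\sim P_s}\Big[\big(P'_s(o)/P_s(o)\big)^\alpha e^{-c_s(o)}\Big]\leq1 .
\end{equation}
If $\sum_sc_s\leq(\alpha-1)B$ on every transcript, then $D_\alpha(P'\|P)\leq B$.
\end{lemma}

\begin{proof}
Under $P$, the running product of the quantities in brackets is a supermartingale that starts at $1$. Its final value is at least $(P'/P)^\alpha e^{-(\alpha-1)B}$. Taking expectations gives the claim.
\end{proof}

We call a charge \emph{valid} if it satisfies \eqref{eq:charge}. In particular, any upper bound on $(\alpha-1)D_\alpha(P'_s\|P_s)$ is a valid charge.

\subsection{The graph of subsamples}

Fix an integer $R\geq1$. A \emph{block} is a multiset of $m$ elements of $\X$. Let $V$ be the set of all $R$-tuples of blocks, so that $|V|\leq|\X|^{Rm}$. Two distinct tuples are adjacent if one is obtained from the other by replacing one element of one block. We call this the \emph{subsample graph}. It does not depend on the data, and each of its vertices has between $1$ and $R|\X|^2$ neighbors.

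A dataset $S\in\X^n$ with $n\geq m$ defines a distribution $\mu_S$ on $V$: draw $R$ independent samples $T\sim S$ and forget the order within each. For a function $z$ on $V$ we write
\[
z(S)=\E_{u\sim\mu_S}[z(u)],\qquad\text{and we put}\qquad\lambda=\frac{Rm}{n}.
\]

\begin{lemma}\label{lem:average}
Let $z$ map $V$ to a Euclidean space, with $\|z(u)-z(v)\|_2\leq A$ for all adjacent $u,v$. Then $\|z(S)-z(S')\|_2\leq\lambda A$ for all neighbors $S,S'$.
\end{lemma}

\begin{proof}
Draw $u\sim\mu_S$ and $u'\sim\mu_{S'}$ using the same indices. Their distance in the graph is at most the number of blocks that contain the index where $S$ and $S'$ differ. This number has mean $Rm/n$, so $\|\E[z(u)-z(u')]\|_2\leq\E\|z(u)-z(u')\|_2\leq\lambda A$.
\end{proof}

\section{The agreement filter}\label{sec:filter}

This section concerns an arbitrary finite graph and does not involve privacy. Each vertex repeatedly issues a forecast in $[0,1]^p$, and has a convex set of forecasts that it finds acceptable. We want adjacent vertices to issue nearly the same sequence of forecasts. This is impossible if their sets keep conflicting, so the filter may \emph{drop} a vertex, after which the vertex still issues forecasts but its sets are ignored. A public noisy signal determines which vertices are dropped.

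Each vertex holds a weight for each of its neighbors. It forecasts the acceptable point closest to the weighted average of its neighbors' forecasts. A neighbor gains weight when the signal deviates in that neighbor's direction. Algorithm~\ref{alg:filter} gives the details, with $\Pi_{\cC}$ denoting Euclidean projection onto $\cC$.

\begin{algorithm}[ht]
\caption{Agreement filter}\label{alg:filter}
\textbf{Parameters:} a finite graph on $V$ with degrees between $1$ and $d_{\max}$, dimension $p$, signal bound $Y\geq1$, threshold $\Lambda\geq1$.

\smallskip
\textbf{Initialize:} $\eta=1/(4(Y+1)^2)$, and $w(u,v)=1/\deg(u)$ for each ordered pair of adjacent vertices. Write $W(u)=\sum_vw(u,v)$. All vertices are active.

\smallskip
\textbf{Forecast.} Given nonempty closed convex sets $\cC(u)\subseteq[0,1]^p$, return $z\colon V\to[0,1]^p$ such that
\[
z(u)=\begin{cases}\Pi_{\cC(u)}(\bar z(u))&\text{if $u$ is active,}\\ \bar z(u)&\text{if $u$ has been dropped,}\end{cases}
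\qquad\text{where}\quad\bar z(u)=\sum_v\frac{w(u,v)}{W(u)}\,z(v).
\]

\textbf{Update.} Given a coordinate $i\in[p]$ and a signal $y\in[-Y,Y]$, use the latest forecast $z$ to set
\[
w(u,v)\leftarrow w(u,v)\Big(1+\eta\big(y-z(u)_i\big)\big(z(v)_i-z(u)_i\big)\Big)\quad\text{for all adjacent }u,v .
\]
Then drop every active vertex $u$ with $W(u)>\Lambda$.
\end{algorithm}

Each update factor lies in $[3/4,5/4]$, so the weights stay positive. The right-hand side of the forecast equation is a continuous map from $([0,1]^p)^V$ to itself, so a solution exists by Brouwer's theorem. We select one by a fixed rule that depends only on the state of the filter and on the sets. Forecasting does not change the state, and each forecast is followed by at most one update. We write $\cC_s,z_s,i_s,y_s$ for the sets, forecast, coordinate and signal of the $s$-th update.

The first property of the filter is deterministic, and it does not depend on the number of updates.

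\begin{theorem}[Agreement]\label{thm:agree}
For every sequence of inputs to Algorithm~\ref{alg:filter} and all adjacent vertices $u,v$,
\[
\sum_s\big(z_s(u)_{i_s}-z_s(v)_{i_s}\big)^2\;\leq\;16(Y+1)^2\log(2\Lambda d_{\max}).
\]
\end{theorem}

\begin{proof}
Summing the update rule over the neighbors of $u$ shows that an update multiplies $W(u)$ by
\begin{equation}\label{eq:W}
1+\eta\big(y-z(u)_i\big)\big(\bar z(u)_i-z(u)_i\big).
\end{equation}
If $u$ is active, then $W(u)\leq\Lambda$ before the update, and the factor is at most $5/4$. If $u$ has been dropped, then $z(u)=\bar z(u)$, and the factor is $1$. Hence $W(u)\leq2\Lambda$ at all times, for every vertex.

Fix adjacent $u,v$ and let $\Delta_s=z_s(v)_{i_s}-z_s(u)_{i_s}$. Update $s$ multiplies $w(u,v)$ by $1+x_s$ and $w(v,u)$ by $1+x'_s$, where
\[
x_s=\eta\big(y_s-z_s(u)_{i_s}\big)\Delta_s,\qquad x'_s=-\eta\big(y_s-z_s(v)_{i_s}\big)\Delta_s .
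\]
The signal cancels from their sum, and our choice of $\eta$ controls their squares:
\[
x_s+x'_s=\eta\Delta_s^2,\qquad x_s^2+(x'_s)^2\leq2\eta^2(Y+1)^2\Delta_s^2=\tfrac\eta2\Delta_s^2 .
\]
Both weights start at $1/d_{\max}$ or more and end at $2\Lambda$ or less. Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$,
\[
2\log(2\Lambda d_{\max})\;\geq\;\sum_s\big(\log(1+x_s)+\log(1+x'_s)\big)\;\geq\;\frac\eta2\sum_s\Delta_s^2 .
\]
Substituting the value of $\eta$ completes the proof.
\end{proof}

The second property is that a vertex whose sets always contain the mean of the signal is unlikely to be dropped, whatever the other vertices do.

\begin{theorem}[Safety]\label{thm:safe}
Consider a random interaction with Algorithm~\ref{alg:filter} that has a bounded number of updates. Suppose that, conditionally on everything before $(i_s,y_s)$ is drawn, $i_s$ is uniform on $[p]$ and $\E[y_s\mid i_s]=(\nu_s)_{i_s}$, where the vector $\nu_s$ is determined by that history. Call $u$ \emph{wrongly dropped} if it is dropped at some update $s$ and $\nu_{s'}\in\cC_{s'}(u)$ for all $s'\leq s$. Then each vertex is wrongly dropped with probability at most $1/\Lambda$.
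\end{theorem}

\begin{proof}
The conditional expectation of the factor \eqref{eq:W} at update $s$ is
\[
1+\frac\eta p\big\langle\nu_s-z_s(u),\,\bar z_s(u)-z_s(u)\big\rangle .
\]
If $u$ has been dropped, this equals $1$. If $u$ is active and $\nu_s\in\cC_s(u)$, it is at most $1$, because $z_s(u)$ is the projection of $\bar z_s(u)$ onto the convex set $\cC_s(u)$.

Whether $\nu_s\in\cC_s(u)$ is known before $(i_s,y_s)$ is drawn. So $W(u)$, frozen just before the first update with $\nu_s\notin\cC_s(u)$, is a nonnegative supermartingale that starts at $1$. If $u$ is wrongly dropped, this supermartingale exceeds $\Lambda$. By Ville's inequality, that event has probability at most $1/\Lambda$.
\end{proof}

\section{Reducing sensitivity via multiple filters}\label{sec:ladder}

We now run $J$ agreement filters on the subsample graph. Level $0$ is the query itself. The forecast of each level, averaged over $\mu_S$, is published by randomized response and serves as the signal for the next level. The noise is halved from one level to the next, while the acceptable sets grow by a constant amount. We call this structure the \emph{ladder}.

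\begin{algorithm}[ht]
\caption{Ladder of agreement filters}\label{alg:ladder}
\textbf{Input:} dataset $S\in\X^n$. \textbf{Parameters:} integers $R,p,J\geq1$, a scale $D\geq1$, and $\beta\in(0,1/2]$.

\smallskip
\textbf{Initialize:} $K=4^J$, $\Lambda=4DJ/\beta$, and $Y_j=2^{J+1-j}$ for $0\leq j\leq J$. For $1\leq j\leq J$, start an agreement filter $\F_j$ on the subsample graph, with signal bound $Y_{j-1}$ and threshold $\Lambda$.

\smallskip
\textbf{Evaluate.} The argument is a function $h\colon V\to[0,1]^p$ and a norm with $\|\cdot\|\leq D\|\cdot\|_\infty$. Set $z^{(0)}=h$. For $1\leq j\leq J$, let $z^{(j)}$ be the forecast of $\F_j$ for the sets
\[
\cC^{(j)}(u)=\big\{x\in[0,1]^p:\|x-h(u)\|\leq3j\big\}.
\]

\textbf{Commit} (at most once after each evaluation, and at most $K$ times in total).
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Draw $i\in[p]$ uniformly and publish it.
\item Independently for $0\leq j\leq J$, draw $y^{(j)}\in\{-Y_j,Y_j\}$ with mean $z^{(j)}(S)_i$ and publish it.
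\item For $1\leq j\leq J$, update $\F_j$ with $(i,y^{(j-1)})$.
\end{enumerate}
\end{algorithm}

In our applications, the arguments of Evaluate and the decisions to commit are functions of the published transcript. The ladder uses the data only to draw the signals. Consequently the states of the filters, and the functions $z^{(j)}\colon V\to[0,1]^p$, are determined by the transcript. In particular, dropping a vertex reveals nothing new. This is how we avoid the obstacle to per-instance filtering described in \cite{FZ21}. For the rest of the paper we put
\[
\ell=\log\big(2\Lambda R|\X|^2\big)\geq1 .
\]

\subsection{Privacy accounting}

Fix neighbors $S,S'$ and a transcript. For the $s$-th commit, let $\Delta^{(j)}_s=z^{(j)}_s(S')_{i_s}-z^{(j)}_s(S)_{i_s}$.

\begin{lemma}\label{lem:privacy}
On every transcript, $\sum_s(\Delta_s^{(j)})^2\leq100\,\lambda^2\ell\,Y_j^2$ for all $0\leq j\leq J$. Moreover, for every $\alpha>1$, the outputs of all commits have valid charges whose sum is at most $400\,\alpha(\alpha-1)J\ell\lambda^2$.
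\end{lemma}

\begin{proof}
Fix the transcript, and map each vertex $u$ to the sequence $(z^{(j)}_s(u)_{i_s})_s$. For $j\geq1$, Theorem~\ref{thm:agree} bounds the squared distance between the sequences of adjacent vertices by
\[
16(Y_{j-1}+1)^2\ell=16(2Y_j+1)^2\ell\leq100\,Y_j^2\ell,
\]
where we used $Y_j\geq2$. For $j=0$, the squared distance is at most the number of commits, which is at most $K\leq Y_0^2$. The first claim follows from Lemma~\ref{lem:average}.

We treat the release of $i_s$ as a separate step, with charge $0$. A signal in $\{-Y,Y\}$ with mean $x\in[0,1]$ takes its two values with probabilities $(Y\mp x)/(2Y)$. For $Y\geq2$, their logarithms are Lipschitz in $x$ with constant $1/(Y-1)\leq2/Y$. By Fact~\ref{fact:standard}(ii), the quantity $2\alpha(\alpha-1)(\Delta^{(j)}_s)^2/Y_j^2$ is a valid charge for $y_s^{(j)}$. By the first claim these charges sum to at most $200\,\alpha(\alpha-1)(J+1)\ell\lambda^2$, and $J+1\leq2J$.
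\end{proof}

\subsection{Accuracy}

\begin{definition}
An evaluation with argument $(h,\|\cdot\|)$ is \emph{concentrated at} $c\in[0,1]^p$ if
\[
\mu_S\big\{u:\|h(u)-c\|>1\big\}\leq\frac1{4DK}.
\]
\end{definition}

\begin{lemma}\label{lem:accuracy}
Fix $S$ and any adaptive way of calling the ladder. With probability at least $1-\beta/2$, the following implication holds. If each evaluation $e$ is concentrated at some point $c_e$, then $\|z_e^{(J)}(S)-c_e\|_e\leq3J+2$ for every evaluation $e$, whether or not it is committed.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:safe} applies to $\F_j$ with $\nu_s=z_s^{(j-1)}(S)$. Let $Z_j$ be the set of vertices that $\F_j$ wrongly drops. Then $\E[\mu_S(Z_j)]\leq1/\Lambda$. By Markov's inequality and a union bound, with probability at least $1-2DJ/\Lambda=1-\beta/2$ we have $\mu_S(Z_j)\leq1/(2D)$ for all $j$. We assume this event. The rest of the argument is deterministic.

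Fix an evaluation, and let $\cI$ consist of it and of all committed evaluations. Then $|\cI|\leq K+1\leq2K$. Call a vertex $u$ \emph{typical} if $\|h_e(u)-c_e\|_e\leq1$ for all $e\in\cI$. The other vertices have total mass at most $1/(2D)$ under $\mu_S$. Note also that any two points of $[0,1]^p$ are within distance $D$ in each of the norms. We show by induction on $j$ that
\begin{equation}\label{eq:induct}
\|z^{(j)}_e(S)-c_e\|_e\leq3j+2\qquad\text{for all }e\in\cI .
\end{equation}
For $j=0$, convexity of the norm bounds the left-hand side by $1+D\cdot\frac1{2D}\leq2$.

Suppose that \eqref{eq:induct} holds for $j-1$, and let $u$ be typical. For every $e\in\cI$, the triangle inequality gives $\|z_e^{(j-1)}(S)-h_e(u)\|_e\leq3j$. Thus the mean vector of the signal lies in $\cC^{(j)}(u)$ at every update of $\F_j$. If in addition $u\notin Z_j$, then $\F_j$ never drops $u$. In that case $z_e^{(j)}(u)\in\cC_e^{(j)}(u)$, and so $\|z_e^{(j)}(u)-c_e\|_e\leq3j+1$ for all $e\in\cI$. The remaining vertices have mass at most $1/D$, and their forecasts are within $D$ of $c_e$. Averaging over $\mu_S$ gives \eqref{eq:induct}.
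\end{proof}

\section{Private release of arbitrary statistics}\label{sec:apps}

\subsection{Answering bounded queries}

The depth of the ladder is logarithmic in the number of commits. To make it independent of $k$, we guess each answer from a public set of candidates, as in the median mechanism \cite{RR10}. We test the guess against the top level of the ladder, and commit only when the test rejects it.

For $f\colon\X^m\to[0,1]$ and $u\in V$, let $\hat f(u)$ be the average of $f$ over the $R$ blocks of $u$ and over the $m!$ orderings of each block. Under $\mu_S$, this is an average of $R$ independent random variables in $[0,1]$, each with mean $f(S)$. Let $\psi(x)=\min\{1,\max\{0,(1+x)/2\}\}$.

Given $J$, we set
\[
K=4^J,\qquad D=8(3J+2),\qquad R=\Big\lceil\frac{D^2\log(8DK)}{8\tau^2}\Big\rceil,\qquad\sigma=\frac1{16\log(4(k+K)/\beta)} .
\]
We take $J$ to be the least positive integer for which $K\geq Rm\log_2|\X|+1$. Since $R=O(J^3/\tau^2)$, this integer exists and satisfies $J=O(L)$, with $L$ as in Theorem~\ref{thm:main}.

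\begin{algorithm}[ht]
\caption{Answering adaptively-chosen queries of order $m$}\label{alg:queries}
Start a ladder on $S$ with parameters $R$, $p=1$, $J$, $D$ and $\beta$. Set $V'=V$. For each query $f$:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Let $a$ be a median of the values $\hat f(u)$, $u\in V'$.
\item Evaluate $h(u)=\psi\big((\hat f(u)-a)/\tau\big)$ with the norm $\|x\|=D|x|$.
\item Draw and publish $b\in\{-1,0,1\}$ with probability proportional to $e^{g(b)/\sigma}$, where
\[
g(b)=b\big(z^{(J)}(S)-\tfrac12\big)-\tfrac14|b| .
\]
\item If $b=0$, answer $a$ and proceed to the next query.
\item Otherwise commit, and set $V'\leftarrow\{u\in V':b(\hat f(u)-a)>0\}$. If $V'$ is empty, answer $0$ to this and all later queries. If not, return to step 1.
\end{enumerate}
\end{algorithm}

Every commit at least halves $V'$. Hence, on every transcript, there are at most $\log_2|V|+1\leq K$ commits, as the ladder requires, and at most $k+K$ tests. As in the sparse vector technique and its refinements \cite{KMS21,CL23}, a test is charged only when it rejects.

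\begin{lemma}\label{lem:test}
Let $P$ be a distribution with support $\{-1,0,1\}$, and let $P'(b)$ be proportional to $P(b)e^{\xi b}$. If $\alpha|\xi|\leq1/2$, then $c(b)=\alpha^2\xi^2b^2$ is a valid charge.
\end{lemma}

\begin{proof}
With expectations taken over $b\sim P$, we have $P'(b)/P(b)=e^{\xi b}/\E[e^{\xi b}]$. The inequality $e^{x-x^2}\leq1+x$ for $|x|\leq1/2$ and Jensen's inequality give
\[
\E\big[e^{\alpha\xi b-\alpha^2\xi^2b^2}\big]\leq1+\alpha\xi\E[b]\leq e^{\alpha\xi\E[b]}\leq\big(\E[e^{\xi b}]\big)^\alpha .
\]
Dividing by the right-hand side gives \eqref{eq:charge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Fix neighbors $S,S'$ and an order $\alpha$ with $2\leq\alpha\leq\sigma/(2\lambda)$. Given the history, the laws of a test under $S$ and $S'$ are related as in Lemma~\ref{lem:test}, with $\xi=(z^{(J)}(S')-z^{(J)}(S))/\sigma$. Lemma~\ref{lem:average} with $A=1$ gives $|\xi|\leq\lambda/\sigma$, so the charge $\alpha^2\xi^2b^2$ is valid.

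This charge is nonzero only when the evaluation is committed, and for the $s$-th commit we have $\xi=\Delta_s^{(J)}/\sigma$. By Lemma~\ref{lem:privacy} and $Y_J=2$, the tests are charged at most $400\alpha^2\ell\lambda^2/\sigma^2$ in total. We add the charges for the commits and apply Lemma~\ref{lem:renyi}. Since $\alpha/(\alpha-1)\leq2$ and $J\leq1/\sigma^2$, the algorithm is $(\alpha,B)$-RDP with
\[
B=1200\,\alpha\ell\lambda^2/\sigma^2 .
\]
Take $\alpha=1+2\log(1/\delta)/\eps$, which lies between $2$ and $4\log(1/\delta)/\eps$. If
\begin{equation}\label{eq:explicit}
n\;\geq\;\frac{Rm}{\sigma\eps}\Big(100\sqrt{\ell\log(1/\delta)}+8\log(1/\delta)\Big),
\end{equation}
then $\alpha\leq\sigma/(2\lambda)$ and $B\leq\eps/2$. Fact~\ref{fact:standard}(i) now gives $(\eps,\delta)$-DP. Finally, $R=O(L^3/\tau^2)$, $1/\sigma=O(L\log(k/\beta))$ and $\ell=O(L\log(|\X|/\beta))$, so \eqref{eq:n} implies \eqref{eq:explicit}.

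\smallskip
\emph{Accuracy.} By Hoeffding's inequality, every query $f$ satisfies
\begin{equation}\label{eq:hoeffding}
\mu_S\big\{u:|\hat f(u)-f(S)|>2\tau/D\big\}\leq2e^{-8R\tau^2/D^2}\leq\frac1{4DK}.
\end{equation}
This is a property of the fixed distribution $\mu_S$, so it holds however $f$ was chosen. Since $\psi$ is $\frac12$-Lipschitz, each evaluation is concentrated at $c=\psi((f(S)-a)/\tau)$. By Lemma~\ref{lem:accuracy}, with probability at least $1-\beta/2$ all evaluations satisfy
\[
|z^{(J)}(S)-c|\leq(3J+2)/D=1/8 .
\]
A test returns a value with $g(b)<\max g-1/16$ with conditional probability at most $2e^{-1/(16\sigma)}=\beta/(2(k+K))$. So with probability at least $1-\beta/2$ this never happens. We assume both events.

If a test returns $b=0$, then $|z^{(J)}(S)-\frac12|\leq\frac14+\frac1{16}$. Hence $|c-\frac12|\leq\frac7{16}$, which gives $|f(S)-a|\leq\frac78\tau$. Every answer given in step 4 is therefore accurate.

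It remains to show that $V'$ never becomes empty. If a test returns $b\neq0$, then $g(b)\geq g(0)-\frac1{16}=-\frac1{16}$. Hence $b(c-\frac12)\geq\frac14-\frac1{16}-\frac18=\frac1{16}$, which gives $b(f(S)-a)\geq\tau/8$. Since $2\tau/D<\tau/8$, step 5 removes no vertex with $|\hat f(u)-f(S)|\leq2\tau/D$. By \eqref{eq:hoeffding}, the vertices removed in at most $K$ such steps have total mass at most $1/(4D)<1$.
\end{proof}

\subsection{Medians and statistical risk}

The following reduction is from \cite{FS17}.

\begin{corollary}\label{cor:median}
Let $\Theta\subset\R$ be finite with $|\Theta|\geq2$. Suppose that \eqref{eq:n} holds with $\tau=1/6$ and with $k\lceil\log_2|\Theta|\rceil$ in place of $k$. There is an $(\eps,\delta)$-DP algorithm that answers $k$ adaptively-chosen statistics $\phi_t\colon\X^m\to\Theta$ with values $a_t\in\Theta$ such that, with probability at least $1-\beta$,
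\[
\Pr_{T\sim S}[\phi_t(T)\leq a_t]\geq\tfrac13\quad\text{and}\quad\Pr_{T\sim S}[\phi_t(T)\geq a_t]\geq\tfrac13\qquad\text{for all }t .
\]
\end{corollary}

\begin{proof}
Let $v_1<\dots<v_{|\Theta|}$ be the elements of $\Theta$. Put $G(j)=\Pr_{T\sim S}[\phi_t(T)\leq v_j]$ and $G(0)=0$. Start with $j_-=0$ and $j_+=|\Theta|$. While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$ and submit the query $\one\{\phi_t\leq v_j\}$ to Algorithm~\ref{alg:queries}. Set $j_+=j$ if the answer is at least $1/2$, and $j_-=j$ otherwise. This takes at most $\lceil\log_2|\Theta|\rceil$ queries. If all answers are within $1/6$, then $G(j_-)\leq2/3$ and $G(j_+)\geq1/3$ throughout. At the end $j_+=j_-+1$, and $a_t=v_{j_+}$ has both properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Apply Corollary~\ref{cor:median} to the coordinates $\phi_1,\dots,\phi_p$ of $\phi$, and suppose its conclusion holds. One of the two closed half-lines with endpoint $a_t$ consists of points at distance at least $|a_t-\theta_t|$ from $\theta_t$. It contains $\phi_t(T)$ with probability at least $1/3$, so
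\[
|a_t-\theta_t|^q\leq3\E_{T\sim S}|\phi_t(T)-\theta_t|^q .
\]
Sum over $t$ and average over $S\sim\cP^n$, under which $T$ has law $\cP^m$. The event that the conclusion fails contributes at most $\beta p$.
\end{proof}

\begin{remark}
Take $q=2$ and $\theta=\E[\phi(T)]$. The Efron--Stein inequality bounds the variance of $\phi_t$ by the expected squared effects of the individual records on $\phi_t$, summed over the records. So our error for an analysis is controlled by a sum of per-instance effects \emph{over individuals}, for that analysis alone. In \cite{FZ21}, the error is controlled by a sum \emph{over analyses} for each individual, which grows as the data is reused.
\end{remark}

\subsection{Estimation in an arbitrary norm}

We prove an adaptive version of Theorem~\ref{thm:norm}. Here every evaluation is committed, and the answers are averages of the signals from the top level.

\begin{theorem}\label{thm:norm-adaptive}
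Let $r,\beta\in(0,1/2]$ and $\kappa\in(0,1]$, put $L=\log(kp/(r\beta))$, and suppose that $n\geq CL^2m\sqrt{\log|\X|/\kappa}$. There is a $\kappa$-zCDP algorithm that answers $k$ adaptively-chosen queries, each consisting of a function $\phi_t\colon\X^m\to[0,1]^p$ and a norm $\|\cdot\|_t\leq\|\cdot\|_\infty$, so that the following holds with probability at least $1-\beta$. If $\theta_1,\dots,\theta_k\in[0,1]^p$ satisfy
\begin{equation}\label{eq:promise}
\Pr_{T\sim S}\big[\|\phi_t(T)-\theta_t\|_t\leq r\big]\geq\tfrac23\qquad\text{for all }t,
\end{equation}
then $\|a_t-\theta_t\|_t\leq CLr$ for all $t$.
\end{theorem}

\begin{proof}
We use a ladder with
\[
D=\frac1{2r},\qquad Q=\big\lceil8p^2D^2\log(4kp/\beta)\big\rceil,\qquad J=\lceil\log_4(kQ)\rceil,\qquad R=\lceil18\log(4DK)\rceil,
\]
where $K=4^J\geq kQ$. Both $J$ and $R$ are $O(L)$, and $\ell=O(L\log|\X|)$.

We first amplify the success probability of $\phi_t$ by the standard device of Nemirovski and Yudin \cite{NY83}. For $u\in V$, let $\pi_u$ be the law of $\phi_t$ on a random ordering of a random block of $u$. Let $h_t(u)\in[0,1]^p$ be the center of a closed $\|\cdot\|_t$-ball of radius $r$ that has $\pi_u$-mass greater than $1/2$, chosen by a fixed rule. If there is no such center, let $h_t(u)=0$.

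To answer query $t$, we repeat the following $Q$ times: evaluate $h_t$ with the norm $\|\cdot\|_t/(2r)$, and commit. We then output
\[
a_t=\frac pQ\sum_sy_s^{(J)}\mathbf e_{i_s},
\]
where the sum is over these $Q$ commits and $\mathbf e_i$ is the $i$-th standard basis vector.

By Lemmas~\ref{lem:renyi} and~\ref{lem:privacy}, this algorithm is $400J\ell\lambda^2$-zCDP. It is thus $\kappa$-zCDP when $n\geq20Rm\sqrt{J\ell/\kappa}$, which our assumption on $n$ ensures. Privacy does not rely on \eqref{eq:promise}.

For accuracy, note that the vector $p\,y_s^{(J)}\mathbf e_{i_s}$ has conditional mean $z_s^{(J)}(S)$, and its coordinates lie in $[-2p,2p]$. By the Azuma--Hoeffding inequality and a union bound,
\begin{equation}\label{eq:azuma}
\Big\|a_t-\frac1Q\sum_sz_s^{(J)}(S)\Big\|_\infty\leq\frac1D=2r\qquad\text{for all }t,
\end{equation}
except with probability $2kp\,e^{-Q/(8p^2D^2)}\leq\beta/2$. We assume \eqref{eq:azuma} and the event of Lemma~\ref{lem:accuracy}.

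Suppose that \eqref{eq:promise} holds. For $u\sim\mu_S$, the $\pi_u$-mass of the ball of radius $r$ around $\theta_t$ is an average of $R$ independent variables in $[0,1]$, each with mean at least $2/3$. It exceeds $1/2$ except with probability $e^{-R/18}\leq1/(4DK)$. When it does, this ball meets the ball around $h_t(u)$, so $\|h_t(u)-\theta_t\|_t\leq2r$. Thus each evaluation for query $t$ is concentrated at $\theta_t$. Lemma~\ref{lem:accuracy} gives $\|z_s^{(J)}(S)-\theta_t\|_t\leq2r(3J+2)$ for each of them. By convexity and \eqref{eq:azuma}, we conclude that $\|a_t-\theta_t\|_t\leq6(J+1)r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Apply Theorem~\ref{thm:norm-adaptive} with $k=1$ and failure probability $\beta/2$. Hoeffding's inequality for U-statistics \cite{Hoeffding63} states that, for $f\colon\X^m\to[0,1]$, $S\sim\cP^n$ and $x>0$,
\[
\Pr\big[f(S)\leq\E[f(S)]-x\big]\leq e^{-2\lfloor n/m\rfloor x^2}.
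\]
Take $f=\one\{\|\phi-\theta\|\leq r\}$ and $x=1/12$. Then \eqref{eq:promise} fails with probability at most $e^{-\lfloor n/m\rfloor/72}$, which is at most $\beta/2$ when $C$ is large enough.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both of our lower bounds use standard padding: we place a hard problem on about a $1/m$ fraction of the records, and fill the rest with a dummy value $\bot$.

\begin{proposition}\label{prop:linear}
Let $\X=\X_0\cup\{\bot\}$ with $\bot\notin\X_0$, and let $n\geq m$. Suppose that an $(\eps,\delta)$-DP algorithm on $\X^n$ answers any $k$ queries $f_t\colon\X^m\to[0,1]$ to within $\tau$, with probability $1-\beta$. Then an $(\eps,\delta)$-DP algorithm on $\lceil n/m\rceil$ records from $\X_0$ estimates the averages of any $k$ functions $\X_0\to[0,1]$ to within $2\tau$, with probability $1-\beta$.
\end{proposition}

\begin{proof}
Extend the given dataset $S_0$ to a dataset $S$ of size $n$ with copies of $\bot$. For $g\colon\X_0\to[0,1]$, let $f(T)$ be the value of $g$ on the first entry of $T$ other than $\bot$, or $0$ if there is none. The probability $\pi$ that $T\sim S$ has such an entry depends only on $n$ and $m$, and $\pi\geq1-(1-1/m)^m\geq1/2$. By symmetry, $f(S)$ equals $\pi$ times the average of $g$ over $S_0$. Dividing the answers by $\pi$ proves the claim.
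\end{proof}

Linear queries require $\Omega\big(\sqrt{\log|\X|\log(1/\delta)}\,\log k/(\eps\tau^2)\big)$ records in the high-dimensional range of parameters treated by Lyu and Talwar \cite{LT25}, who sharpen \cite{BUV14}. Within that range, for constant $\beta$ and $\delta\geq|\X|^{-O(1)}$, the bound \eqref{eq:n} is therefore optimal up to the factor $L^5$. For Theorem~\ref{thm:norm} we give a direct argument, in the style of the packing bounds of \cite{BS16}.

\begin{proposition}\label{prop:zcdp}
Let $d\geq1$, $m\geq2$, $\kappa\in(0,1]$ and $\X=\{0,1\}^d\cup\{\bot\}$. For $\theta\in\{0,1\}^d$, let $\cP_\theta$ put mass $2/m$ on $\theta$ and the rest on $\bot$. Without privacy, $m$ samples determine $\theta$ exactly with probability at least $3/4$. Any $\kappa$-zCDP algorithm $\A$ with $\Pr_{S\sim\cP_\theta^n}[\|\A(S)-\theta\|_\infty<1/2]\geq3/4$ for all $\theta$ needs $n\geq\frac m{18}\sqrt{d/\kappa}$.
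\end{proposition}

\begin{proof}
A sample of size $m$ contains $\theta$ with probability at least $1-e^{-2}\geq3/4$.

Let $P_\theta$ be the law of $\A(S)$ for $S\sim\cP_\theta^n$, and let $P_\bot$ be its law on the dataset $(\bot,\dots,\bot)$. The success events for different $\theta$ are disjoint, so one of them has probability at most $2^{-d}$ under $P_\bot$. For this $\theta$, the data processing inequality gives
\[
\mathrm{KL}(P_\theta\|P_\bot)\geq\tfrac34\log\frac{3/4}{2^{-d}}+\tfrac14\log\frac{1/4}{1-2^{-d}}\geq\frac d8 .
\]
The number of records other than $\bot$ is binomial with mean $x=2n/m$, so its second moment is at most $x^2+x$. Convexity of the KL divergence and Fact~\ref{fact:standard}(iii) give $\kappa(x^2+x)\geq d/8$. Since $\kappa\leq1\leq d$, this forces $x\geq1/9$, and hence $x^2+x\leq10x^2$. It follows that $x\geq\sqrt{d/(80\kappa)}$, which implies the claim.
\end{proof}

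Theorem~\ref{thm:norm}, with $\beta=1/4$ and $r$ a small multiple of $1/\log(2d)$, solves this problem with $O(m\sqrt{d/\kappa}\,\log^2(2d))$ records. The two bounds differ by a factor of $O((\log\log|\X|)^2)$ as $d$ grows.

\end{document}
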